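# State-Action Selection in Stochastic Games Is Undecidable under Regularized Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

In normal-form games, a product of pure strategies is asymptotically stable under regularized learning exactly when it is closed under better replies. Abbadi, Laraki and Mertikopoulos gave a sufficient condition for stochastic games, and asked whether stable state-action sets have an intrinsic characterization there as well. We give two negative answers. First, under entropic regularization, no finite system of polynomial conditions on rewards and transitions characterizes stability, even up to a null set of games. Second, for every smooth steep regularizer, stability of a state-action set is *undecidable*. This holds with one state, a fixed number of players, two actions per player, and a single excluded action. Depending on whether a Turing machine halts, this action either dies out almost surely or takes over from an arbitrarily small initial probability. Both results concern the discrete-time algorithms, with exact gradients, noisy gradients, or trajectory feedback.

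## 1 Introduction

Stochastic games [18] model players whose actions determine both their rewards and the evolution of a common state. Learning in these games need not converge to a policy, but it may still discard some actions for good. One would like to read off from the game which actions these are.

For normal-form games, this can be done. A product of pure strategies is asymptotically stable if and only if it is *closed under better replies* (club), a test made of finitely many payoff comparisons. The equivalence goes back to Ritzberger and Weibull [16] and holds for a broad class of regularized methods [2, 6, 7].

For stochastic games, Giannou et al. [9] proved local convergence of policy gradient to strict Nash policies. Abbadi, Laraki and Mertikopoulos [1] extended this to *Q-club* sets, in which allowed actions have larger Q-values than excluded ones. Their condition is sufficient, and the main question they leave open is the following.

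*Is there a condition on the game that holds exactly when a state-action set is asymptotically stable?*

Our contributions are as follows.

1. We compute the exact stability threshold in a family of three-player games under entropic regularization. It involves elliptic integrals, and it rules out every semialgebraic criterion, even one that may fail on a null set of games.
2. For every smooth steep regularizer, we prove that stability, attraction and asymptotic stability of a state-action set are each undecidable.
3. We obtain this from a single sequence of games, which serves for all these regularizers and all the feedback models of [1]. The games differ from normal-form games only in that actions affect the probability of stopping.

The closest earlier results concern exact flows in continuous time. Andrade, Frongillo and Piliouras [3] proved that reachability is undecidable for the replicator dynamics, and left the discrete-time case open. Hirota [10] showed that its basin probabilities can be noncomputable. Korda [11] and Shevchenko, Liu and Liu [19] proved that stability of equilibria of polynomial vector fields is undecidable. These results do not settle our question, since stability of a product set is decidable in normal-form games however complicated the motion inside it is. We do not use them. Our reduction must also tolerate a mirror map that need not be algebraic, together with discretization, bias and noise.

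## 2 Preliminaries

**Setup of the game.** We use the model of [1], a finite stochastic game that stops with positive probability after each stage. For a stationary policy profile $\pi$, let $V_i$ be the expected total reward of player $i$, $Q_i^\pi(s,\alpha_i)$ their state-action value, and $d^\pi(s)$ the expected number of visits to $s$. The *policy gradient field* $v$ has components $d^\pi(s)Q_i^\pi(s,\alpha_i)$. We do not normalize rewards to $[-1,1]$, since dividing them by a constant only rescales time.

**State-action sets.** A state-action set $\mathcal B$ specifies a nonempty set of allowed actions for each player and state. The policies that use only these actions form the face $\operatorname{span}(\mathcal B)$. The set is *Q-club* if, throughout this face, each allowed action has a strictly larger Q-value than each excluded action of the same player and state.

**Binary games.** All our games are *binary*: they have one state, players $0,\dots,N$, and actions $\pm1$. After the profile $\alpha$, player $i$ receives $r_i(\alpha)$ and play stops with probability $\zeta(\alpha)\in(0,1]$. The set $\mathcal B$ will always exclude only the action $+1$ of player $0$.

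We write $z$ for the probability of this action and $x_j\in[-1,1]$ for the mean action of player $j\ge1$. Thus $\operatorname{span}(\mathcal B)=\{z=0\}$. We identify a function of $\alpha$ with its expectation, which is an arbitrary *multi-affine* function of $(z,x)$, meaning affine in each variable separately. Then $d^\pi=1/\zeta$ and $V_i=r_i/\zeta$. From now on policies are written $(z,x)$, and $\pi$ denotes the usual constant.

## 3 Regularized policy gradient learning

**The learning framework.** The players update their scores by

$$Y_{n+1}=Y_n+\gamma_n\,(v_n+U_n+b_n),\tag{RPG}$$

where $v_n$ is the policy gradient at the current policy, $U_n$ is a martingale difference noise, and $b_n$ is a bias. A player with scores $Y$ uses the mixed action $p$ that maximizes $\sum_\alpha[Y_\alpha p_\alpha-\theta(p_\alpha)]$. The following assumptions are in force throughout.

**Assumption 1.** The kernel $\theta$ is continuous on $[0,1]$ and $C^3$ on $(0,1)$, with $\inf\theta''>0$. It is *steep*, that is, $\theta'(0+)=-\infty$.

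**Assumption 2.** We have $\gamma_n=\gamma n^{-\ell}$ with $\gamma\in(0,1]$ and $\ell\in(1/2,1]$. Moreover, $\|b_n\|\le B_n$ and $\mathbb E[\|U_n\|^2\mid\mathcal F_n]\le\sigma_n^2$, where the deterministic sequences $B_n,\sigma_n$ depend neither on $\gamma$ nor on the initialization, and

$$\sum_n n^{-\ell}B_n<\infty,\qquad \sum_n n^{-2\ell}\sigma_n^2<\infty .$$

Assumption 1 covers the entropic kernel $p\log p$ and the steep Tsallis kernels. Assumption 2 contains the schedules of [1, Assumption 1]. It therefore covers exact and stochastic gradients, the optimistic and extragradient variants, and REINFORCE with exploration [1, Appendix E.3].

**Binary actions.** Let $y_i$ be the score of $+1$ minus that of $-1$. Then $x_j=\chi(y_j)$ and $2z-1=\chi(y_0)$, where

$$\chi^{-1}(x)=\theta'\big(\tfrac{1+x}2\big)-\theta'\big(\tfrac{1-x}2\big).$$

The map $\chi:\mathbb R\to(-1,1)$ is an odd, increasing, Lipschitz $C^2$ diffeomorphism. For the entropic kernel, $\chi(y)=\tanh(y/2)$. Keeping the same letters for the errors, (RPG) becomes

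$$y_{n+1}=y_n+\gamma_n\big(F(y_n)+U_n+b_n\big),\qquad F_0=\partial_z\frac{r_0}{\zeta},\qquad F_j=2\,\partial_{x_j}\frac{r_j}{\zeta}.\tag{1}$$

The field $F$ is bounded and Lipschitz. The Q-value of the excluded action minus that of the allowed one is $\zeta F_0$.

## 4 From strategic to dynamic stability

### 4.1 Stochastic stability and attraction

We specialize [1, Definition 1] to our setting.

**Definition 1.** The face $\operatorname{span}(\mathcal B)$ is

- *stochastically stable* if, for all $\eta,\bar z>0$, we have $\mathbb P(\sup_nz_n\le\bar z)\ge1-\eta$ from every initialization with $z_1$ small enough, once $\gamma$ is small enough;
- *stochastically attracting* if, for all $\eta>0$, we have $\mathbb P(z_n\to0)\ge1-\eta$ under the same conditions;
- *stochastically asymptotically stable* if both properties hold.

Our instability results hold for each fixed small $\gamma$. They thus remain valid if the set of initializations may depend on $\gamma$.

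### 4.2 Algebraic conditions are not enough

For $\beta\in(0,1)$ and $c>0$, define a three-player binary game $\mathcal G(\beta,c)$ as follows. Players $1$ and $2$ play matching pennies, with $r_1=-r_2=\alpha_1\alpha_2$. The allowed action of player $0$ ends the game and pays $S=(1+\alpha_1)(\alpha_2+\beta)$. The excluded action pays $S/2-c/16$, and play then continues with probability $w=\frac12+\frac1{16}(1-\alpha_1)(\alpha_2-\beta)$. By (1),

$$F_0=\frac{S/2-c/16-S+wS}{\zeta^2}=\frac{(1-x_1^2)(x_2^2-\beta^2)-c}{16\,\zeta^2}.\tag{2}$$

The squares arise because the opponents draw their actions again when play continues. They cannot occur in a normal-form game.

The excluded action is strictly worse at every deterministic policy of the face, while $\mathcal B$ is Q-club only when $c>1-\beta^2$. Neither test gives the right answer. Let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals of the first and second kind, as functions of the modulus, and put

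$$c^*(\beta)=\sup_{0<h\le1}\left[(1-\beta^2)\,\frac{\mathbf E(\sqrt{1-h})}{\mathbf K(\sqrt{1-h})}-h\right]\in(0,1-\beta^2).$$

**Theorem 1.** *Suppose that the kernel is entropic.*

(a) *If $c>c^*(\beta)$, then $\operatorname{span}(\mathcal B)$ is stochastically asymptotically stable in every binary game close enough to $\mathcal G(\beta,c)$.*

(b) *If $c<c^*(\beta)$, then it is not stochastically stable in any binary game close enough to $\mathcal G(\beta,c)$.*

Conditions built from policies, values, inequalities and quantifiers define semialgebraic sets of games. This includes the Q-club condition and the standard equilibrium refinements [4]. No such condition can work, even generically.

**Corollary 1.** *Fix the entropic kernel and a feedback model. The set of three-player binary games in which $\operatorname{span}(\mathcal B)$ is stochastically asymptotically stable does not agree, up to a Lebesgue null set, with any semialgebraic set.*

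### 4.3 Stability is undecidable

Corollary 1 leaves room for a criterion that is transcendental but computable. Our main result excludes this too.

**Theorem 2.** *There are an integer $N$ and a computable sequence $(\mathcal G_k)$ of binary games with $N+1$ players and rational data, with the following properties. In each game, the excluded action has a strictly smaller Q-value than the allowed one at every deterministic policy of $\operatorname{span}(\mathcal B)$. For every kernel, there is $k_0$ such that, for all $k\ge k_0$ and every feedback model:*

(a) *If the $k$-th Turing machine does not halt, then $\operatorname{span}(\mathcal B)$ is stochastically asymptotically stable. Moreover, $z_n\to0$ almost surely from every initialization.*

(b) *If it halts, there are a constant $C$ and initial scores for players $1,\dots,N$ such that $\mathbb P(z_n\to1)\ge1-C\gamma$ for every $z_1\in(0,1)$.*

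**Corollary 2.** *Fix any kernel and feedback model. No algorithm decides, given a rational binary game with $N+1$ players, whether $\operatorname{span}(\mathcal B)$ is stochastically asymptotically stable. The same holds for stochastic stability alone and for stochastic attraction alone.*

Indeed, such an algorithm would solve the halting problem for all but finitely many machines.

The proof of Theorem 2 reduces from Hilbert's tenth problem, and it detects integers through the zeros of a sine, as in Richardson [15]. The mixed actions of some indifferent players encode real numbers $a_1,\dots,a_d$. Other players form a clock $(m,p)$ and dials $Z_j\in\mathbb C$. These oscillate with an amplitude so small that $\chi$ is almost linear, and after rescaling they approximately obey

$$m'=p,\qquad p'=-m,\qquad Z_j'=\mathrm i\,a_j\,p\,Z_j .$$

While $m$ goes from $-\pi/2$ to $\pi/2$, the dial $Z_j$ turns by $\pi a_j$. It can therefore be real at both ends only if $a_j$ is an integer. The excluded action earns a small bonus, and it pays a penalty unless the $a_j$ pass this test and solve a given equation.

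The clock then runs backward and rewinds the dials. This rewinding is exact for every kernel, so all orbits near a successful test are periodic. With high probability, noise only moves the process among these orbits, and the bonus is collected forever. If the equation has no solution, noise can still fake a successful test. We bound the total gain from all such episodes by the cubic variation of the accumulated error.

**Remark.** The games $\mathcal G_k$ have $\zeta\ge1/4$. Redirecting the stopping probability in excess of $1/4$ to an absorbing state with zero rewards shows that Theorem 2 also holds for two-state games with the constant discount factor $3/4$.

## 5 Concluding remarks

For a fixed steep regularizer, sufficient conditions such as Q-club cannot be sharpened into an effective characterization. Our results have three limitations. They do not cover nonsteep kernels such as the Euclidean one. The number of players in Theorem 2 is fixed but very large, and the two-player case remains open. Finally, the games of Theorem 2 are nongeneric. For generic games, we prove only the weaker impossibility of Corollary 1.

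## A General roadmap

Appendix B states the classical results that we use. Appendix C compares (1) with the flow of $F$, and it is the only place where the feedback model matters. Appendix D proves Theorem 1 by averaging $F_0$ over the invariant measures of the face, a method borrowed from permanence theory [17]. Appendix E builds the games of Theorem 2 and treats its two cases in turn.

## B Auxiliary results

For a path or sequence $e$, define its *cubic variation* by

$$[e]=\sup_{s_0<\dots<s_l}\Big(\sum_i\|e(s_{i+1})-e(s_i)\|_\infty^3\Big)^{1/3}.$$

**Theorem B.1** (Lépingle [12]). *Every square-integrable martingale $M$ in $\mathbb R^{N+1}$ satisfies $\mathbb E\,[M]^2\le C\sup_n\mathbb E\|M_n\|_\infty^2$, where $C$ depends only on $N$.*

**Theorem B.2** (Davis, Putnam, Robinson and Matiyasevich [13]). *There is an integer polynomial $\Phi(k;a_1,\dots,a_d)$ such that $\Phi(k;\cdot)$ has a zero in $\mathbb Z^d$ if and only if the $k$-th Turing machine halts.*

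**Theorem B.3** (see [5]). *Sets defined by first-order formulas over the ordered field $\mathbb R$ are semialgebraic. A semialgebraic set of positive measure has nonempty interior. A positive semialgebraic function of $\lambda>0$ is asymptotic, as $\lambda\downarrow0$, to a positive multiple of a rational power of $\lambda$.*

## C Learning as a perturbed flow

Let $t_n=\sum_{k<n}\gamma_k$, and let $y(t)$ be the piecewise linear path with $y(t_n)=y_n$. Define the continuous error path $e$ by

$$y(t)=y(0)+\int_0^tF(y(s))\,ds+e(t).\tag{C.1}$$

For a function $\Psi$ with bounded Lipschitz gradient, set

$$\operatorname{err}(\Psi)=\sup_n\Big|\Psi(y_n)-\Psi(y_1)-\sum_{k<n}\gamma_k\langle\nabla\Psi(y_k),F(y_k)\rangle\Big|.$$

**Lemma C.1.** *Uniformly in the initialization, $\mathbb E\,[e]=O(\gamma)$ and $\mathbb E\operatorname{err}(\Psi)=O(\gamma)$.*

*Proof.* Write $\widehat F_n=F(y_n)+U_n+b_n$. Assumption 2 gives $\sum_n\gamma_nB_n=O(\gamma)$ and $\sum_n\gamma_n^2(1+\mathbb E\|\widehat F_n\|^2)=O(\gamma^2)$.

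On $(t_n,t_{n+1})$, we have $\dot e=U_n+b_n+O(\gamma_n\|\widehat F_n\|)$. The last two terms contribute an expected total variation $O(\gamma)$. The first contributes the linear interpolation of the martingale $\sum_n\gamma_nU_n$. Interpolation at most triples the cubic variation, so Theorem B.1 gives the first bound.

For the second, Taylor's formula shows that the error at step $n$ is $\gamma_n\langle\nabla\Psi(y_n),U_n+b_n\rangle+O(\gamma_n^2\|\widehat F_n\|^2)$. Sum over $n$ and apply Doob's inequality to the martingale part. ∎

Call a periodic orbit $\Gamma$ of the dynamics on $\{z=0\}$ *confined* if, near $\Gamma$, there is a $C^2$ first integral $I\ge0$ that vanishes exactly on $\Gamma$. Here $I$ is a function of the scores of players $1,\dots,N$. After composing it with a cutoff, we may take $I$ to be a global first integral that is constant outside a compact set. The sets $\{I<\iota\}$ then shrink to $\Gamma$ as $\iota\downarrow0$.

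## D Omitted proofs from Section 4.2

*Proof of Theorem 1.* Put $\lambda=1-\beta^2$.

**Step 1: Averages on the face.** On $\{z=0\}$, we have $\zeta=1$, and the flow of $F$ reads

$$\dot x_1=(1-x_1^2)\,x_2,\qquad \dot x_2=-(1-x_2^2)\,x_1.\tag{D.1}$$

It conserves $h=(1-x_1^2)(1-x_2^2)$, and (2) becomes $16F_0=\lambda(1-x_1^2)-h-c$.

For $0<h<1$, the level set is a periodic orbit, on which $\dot x_1^2=(1-x_1^2)(1-h-x_1^2)$. Up to a time shift, $x_1=\sqrt{1-h}\,\operatorname{sn}t$, with modulus $\sqrt{1-h}$. Hence $1-x_1^2=\operatorname{dn}^2t$, whose mean is $\mathbf E/\mathbf K$ [14, Chapter 22]. The mean of $16F_0$ on this orbit is thus $\lambda\mathbf E/\mathbf K-h-c$.

The only other ergodic measures on the closed square sit at the center and the corners. There $16F_0$ equals $\lambda-1-c$ and $-c$, respectively.

**Step 2: Stability.** Let $c>c^*(\beta)$, so that $F_0$ has negative mean under every invariant measure of (D.1). There is then $T$ such that $\int_0^TF_0\le-2$ along every orbit in the closed square. Otherwise, the empirical measures of longer and longer counterexamples would accumulate at an invariant measure with nonnegative mean.

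Let $\eta$ be small. Consider a game within $\eta$ of $\mathcal G(\beta,c)$, a path with $[e]\le\eta$, and a time $t$ with $z(t)\le\eta$. On $[t,t+T]$, the score $y_0$ changes by a bounded amount, so $z=O(\eta)$. For $j=1,2$, the functions $\chi(y_j(s)-e_j(s)+e_j(t))$ are within $O(\eta)$ of $x_j(s)$, and they solve (D.1) up to $O(\eta)$. Gronwall's lemma gives

$$y_0(t+T)\le y_0(t)-2+O(\eta)\le y_0(t)-1 .$$

By induction, if $z(0)\le\eta$, then $y_0\to-\infty$ and $y_0$ never exceeds $y_0(0)$ by more than a constant. Since $\mathbb P([e]>\eta)=O(\gamma)$, this proves (a).

**Step 3: Instability.** Let $c<c^*(\beta)$, so that $F_0$ has positive mean on some periodic orbit.

We first show that such an orbit exists in all nearby games. On the face of any three-player binary game, $r_j$ and $\zeta$ are affine in $x_j$, so $\zeta\,\partial_{x_j}r_j-r_j\,\partial_{x_j}\zeta$ does not depend on $x_j$. Hence $F_1=P_1(x_2)/\zeta^2$ and $F_2=P_2(x_1)/\zeta^2$ for polynomials $P_1,P_2$, and

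$$H=\int_0^{y_2}P_1\circ\chi-\int_0^{y_1}P_2\circ\chi$$

is a first integral that depends smoothly on the game. Regular closed level curves persist under perturbation. Every nearby game therefore has a periodic orbit $\Gamma$ on which $F_0$ has positive mean. It is confined, with $I=(H-H|_\Gamma)^2$.

Along $\Gamma$, integrate $F_0$ minus its mean, and extend the result to a compactly supported $C^2$ function $\Lambda$ of the scores of players $1$ and $2$. Put $W=y_0-\Lambda$. There are $\mu,\iota\in(0,1)$ such that, for every small $\bar z$,

$$\langle\nabla W,F\rangle\ge\mu\quad\text{and}\quad\langle\nabla I,F\rangle\le Cz\qquad\text{on }\{I<\iota,\ z\le\bar z\}.$$

Here and below, $C$ does not depend on $\bar z$.

Start on $\Gamma$ with any $z_1\le\bar z$, and let $n^*$ be the exit time from this region. With probability $1-O(\gamma)$, both $\operatorname{err}(I)$ and $\operatorname{err}(W)$ are at most $\iota/2$. On this event, $W(y_n)-W(y_k)\ge\mu(t_n-t_k)-1$ for $k\le n<n^*$. As $y_0=\log\frac z{1-z}$, it follows that

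$$z_k\le C\bar z\exp\big(-\mu(t_n-t_k)\big).$$

Taking $k=1$ shows that $n^*<\infty$. Taking $n=n^*-1$ gives $\sum_{k<n^*}\gamma_kz_k\le C\bar z$. Hence $I(y_{n^*})\le C\bar z+\iota/2<\iota$ when $\bar z$ is small, and so $z_{n^*}>\bar z$. This proves (b). ∎

*Proof of Corollary 1.* As $h\downarrow0$, we have $\mathbf E/\mathbf K\sim2/\log(1/h)$ [14, Chapter 19]. Since $\mathbf E\le\mathbf K$, only the values $h\le\lambda$ matter in the supremum that defines $c^*$, which gives an upper bound. Choosing $h=\lambda^2$ gives a lower bound. Together they yield

$$c^*\asymp\lambda/\log(1/\lambda)\qquad(\lambda\downarrow0).$$

By Theorem B.3, $c^*$ is not semialgebraic.

Suppose that a semialgebraic set agrees with the set of stable games up to a null set. Let $\Sigma$ be the closure of the interior of its complement in the space of games. By Theorem 1(a), $\mathcal G(\beta,c)\notin\Sigma$ when $c>c^*(\beta)$. By Theorems 1(b) and B.3, $\mathcal G(\beta,c)\in\Sigma$ when $0<c<c^*(\beta)$. Then $c^*(\beta)=\sup\{c>0:\mathcal G(\beta,c)\in\Sigma\}$ is semialgebraic, a contradiction. ∎

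## E Omitted proofs from Section 4.3

### E.1 Realizing a vector field

**Lemma E.1.** *Let $f_1,\dots,f_N,g$ be rational polynomials in $x$. Suppose that each $f_j$ is multi-affine and independent of $x_j$, and that $g+L\sum_jx_j^2$ is multi-affine for some rational $L$. Then one can compute a rational binary game with $1/4\le\zeta\le5/8$ and*

$$F=\zeta^{-2}\,(g,f_1,\dots,f_N).$$

*Proof.* Put $\zeta_0=\frac12-\frac1{8N}\sum_jx_j$ and $T=8NL\sum_jx_j$. Define

$$\zeta=\zeta_0-\frac z8,\qquad r_j=4Nf_j,\qquad r_0=8(g-T\zeta_0)+zT .$$

The squares cancel in $g-T\zeta_0$, so all these functions are multi-affine. By (1), $F_j=2r_j/(8N\zeta^2)=f_j/\zeta^2$ and $F_0=(T\zeta+r_0/8)/\zeta^2=g/\zeta^2$. ∎

### E.2 The game of a polynomial

Let $\Phi\in\mathbb Z[a_1,\dots,a_d]$ have degree at most $D\ge1$, and let $\|\Phi\|$ be the sum of the absolute values of its coefficients. Fix a rational $\varepsilon_0\in(0,1/2]$ with $\varepsilon_0\|\Phi\|\le1$.

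**Variables.** We use *frozen* variables $\xi,\omega,\tau,\nu_1,\dots,\nu_d$ and *moving* variables $X_m,X_p,X_q,X_{u_j},X_{w_j}$ for $0\le j\le d$. All of them range over $[-1,1]$. Put

$$\varepsilon=\varepsilon_0\xi^2,\qquad\delta=\varepsilon^{4D+8},\qquad a_0=1,\qquad a_j=\nu_j/\varepsilon\quad(j\ge1).$$

The rescaled moving variables are $m=X_m/\delta^2$, and likewise $p,q,u_j,w_j$.

**Velocities.** Frozen variables have velocity zero. The moving ones have velocities

$$(\phi_m,\ \phi_p,\ \phi_q,\ \phi_{u_j},\ \phi_{w_j})=\delta^9\,\big(p,\ -m,\ 2mpq^2/\delta,\ a_jpw_j,\ -a_jpu_j\big).\tag{E.1}$$

The role of $q$ is to signal the turning points of the clock.

**Bonus and penalty.** Define

$$R=(m^2+p^2-2-\omega)^2+\big(q(1+p^2/\delta)-1\big)^2+\sum_{j=0}^d\big[(u_j^2+w_j^2-1)^2+q^2u_j^2\big]+\Phi(a)^2,$$

$$G=\delta^{100}(\delta-R)-(1+\tau).$$

The velocities (E.1) and $\delta^{14}R$ are polynomials in the original variables, and hence so is $G$. Their degrees and coefficients are bounded in terms of $d$ and $D$ alone, because $\varepsilon_0\|\Phi\|\le1$.

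**Players.** We make these polynomials multi-affine by polarization. Choose $J=J(d,D)$ larger than all their degrees, and create $J$ players, called *copies*, for each variable. Their total number is $N$. For $x\in[-1,1]^N$, let $\bar x$ list the averages over the copies of each variable. Let $\Delta(x)$ be the Euclidean distance from $x$ to the *diagonal*, on which all copies of each variable agree.

To define $f_j$, take the velocity of the variable that player $j$ copies. Replace each power $X^l$ in it by the product of the first $l$ copies of $X$ other than $j$. Then $f_j$ is multi-affine and independent of $x_j$. It equals the corresponding velocity at $\bar x$ up to $O(\Delta)$.

In $G$, replace each power $X^l$ by the average of all products of $l$ distinct copies of $X$. The resulting polynomial $\widehat G$ is multi-affine and agrees with $G$ on the diagonal. By symmetry, its gradient there is parallel to the diagonal. Hence $|\widehat G(x)-G(\bar x)|\le K\Delta^2$, where the integer $K$ is computed from a bound on the Hessian. Set $g=\widehat G-(K+1)\Delta^2$. Then

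$$g\le g_0-(1+\tau),\qquad g_0:=\delta^{100}(\delta-R)-\Delta^2,\tag{E.2}$$

with equality on the diagonal. Here and below, variables are evaluated at $\bar x$.

Since $\Delta^2-(1-1/J)\sum_jx_j^2$ is multi-affine, Lemma E.1 applies. Call the resulting game $\mathcal G[\Phi,\varepsilon_0]$.

In this game, $g<0$ at every deterministic profile. Indeed, if two copies disagree, then $\Delta^2\ge2$. Otherwise $\delta>0$ and $m^2=\delta^{-4}\ge16$, so $R>\delta$.

### E.3 Polynomials without integer zeros

Change time in (C.1) so as to remove the common factor $\zeta^{-2}$. This leaves $[e]$ unchanged, and the path now satisfies

$$y(t)=y(0)+\int_0^t(g,f)(x(t'))\,dt'+e(t).\tag{E.3}$$

**Proposition E.1.** *There is $\bar\varepsilon>0$, depending only on $d$, $D$ and $\theta$, with the following property. If $\varepsilon_0\le\bar\varepsilon$ and $\Phi$ has no integer zero, then every continuous solution of (E.3) satisfies*

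$$\int_0^Tg_0\,dt\le1+[e]^3\qquad\text{for all }T.$$

*Proof.* Implicit constants depend only on $d$, $D$ and $\theta$, and we take $\bar\varepsilon$ small relative to them. Let $\kappa=\chi'(0)$.

**Step 1: Windows.** Suppose that $g_0>0$ at time $t_0$. Write $\xi,\varepsilon,\delta,a_j$ for the values at $t_0$, and $\delta(t)$ for later values of $\delta$. At $t_0$, we have $\delta>0$ and $R<\delta$.

The *window* opened at $t_0$ lasts for a time $4\pi/(\kappa\delta^7)$, unless $\|e(t)-e(t_0)\|_\infty$ reaches $\delta^{20}$ earlier. In that case it closes at that moment, and we call it *interrupted*.

During the window, frozen variables move by $O(\delta^{20})$. As $|\xi|\ge\delta$, we get $\delta(t)=\delta\,(1+O(\delta^{19}))$. Therefore

$$\int_{\text{window}}\max(g_0,0)\,dt\le\int_{\text{window}}\delta(t)^{101}\,dt=O(\delta^{94})\le\delta^{60}.\tag{E.4}$$

We claim that $\int g_0\le0$ over every uninterrupted window. In Steps 2–4, we assume the contrary and produce an integer zero of $\Phi$.

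**Step 2: The penalties are small.** Use the time $s=\kappa\delta^7(t-t_0)\in[0,4\pi]$. By (E.2) and (E.4),

$$\int\Delta^2\,dt=O(\delta^{94}),\qquad\int_0^{4\pi}R\,ds=O(\delta).$$

Within the window, $|\Delta(t)-\Delta(t')|=O(|t-t'|+\delta^{20})$. Every subinterval of $t$-length $\delta^{20}$ contains a point where $\Delta^2=O(\delta^{74})$. Hence $\Delta=O(\delta^{20})$ throughout the window.

From now on, compute $m,p,q,u_j,w_j$ and $R$ with the frozen variables held at their values at $t_0$. This changes the polynomial $\delta^{14}R$ by $O(\delta^{20})$, so we still have

$$\int_0^{4\pi}R\,ds=O(\delta).\tag{E.5}$$

**Step 3: The clock and the dials.** Put $Z_j=w_j+\mathrm iu_j$ and $m(0)+\mathrm ip(0)=A\exp(\mathrm i\vartheta)$ with $A\ge0$. Since $R<\delta$ at $s=0$,

$$0.9\le A\le1.8,\qquad|Z_j(0)|=1+O(\sqrt\delta),\qquad|\Phi(a)|<\sqrt\delta .$$

Consider the times before one of $|m|,|p|,|Z_j|$ reaches $2$. The copies of these variables are then $O(\delta^2)$, so each satisfies $x=\kappa y+O(\delta^4)$. Their velocities agree with (E.1) up to $O(\delta^{20})$, which accumulates to $O(\delta^{13})$ over the window. Multiply (E.3) by $\kappa/\delta^2$ and average over copies to get

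$$m(s)=m(0)+\int_0^sp+O(\delta^2),\qquad p(s)=p(0)-\int_0^sm+O(\delta^2),$$

$$Z_j(s)=Z_j(0)+\int_0^s\mathrm ia_jpZ_j+O(\delta^2).$$

Subtract the error terms from the unknowns and apply variation of constants. The propagators are rotations and $|a_j|\le1/\varepsilon$, so

$$m+\mathrm ip=A\exp\big(\mathrm i(\vartheta-s)\big)+O(\delta^2),\qquad Z_j=Z_j(0)\exp\big(\mathrm ia_j(m(s)-m(0))\big)+O(\delta^2/\varepsilon).\tag{E.6}$$

In particular, the value $2$ is never reached, and (E.6) holds on all of $[0,4\pi]$.

**Step 4: Integrality.** By (E.6), there are two subintervals of $[0,4\pi]$, each of length $\sqrt\delta/2$, on which $p^2\le\delta$. On one of them $m=A+O(\delta)$, and on the other $m=-A+O(\delta)$.

By (E.5), each contains a time at which $R=O(\sqrt\delta)$. At these two times, $1\le1+p^2/\delta\le2$, so the second term of $R$ forces $q\ge1/3$. The terms $q^2u_j^2$ then give $u_j=O(\delta^{1/4})$ for all $j$. Thus the argument of $Z_j$ is within $O(\delta^{1/4})$ of $\pi\mathbb Z$ at both times, and (E.6) yields

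$$\operatorname{dist}(2Aa_j,\pi\mathbb Z)=O(\delta^{1/4})=O(\varepsilon^{D+2}).$$

For $j=0$, this gives $2A=\pi+O(\varepsilon^{D+2})$, since $1.8\le2A\le3.6$. Consequently, $a$ is within $O(\varepsilon^{D+1})$ of some $a^*\in\mathbb Z^d$. Between $a$ and $a^*$, the gradient of $\Phi$ is $O(\|\Phi\|\varepsilon^{1-D})=O(\varepsilon^{-D})$. Hence

$$|\Phi(a^*)|\le\sqrt\delta+O(\varepsilon)<1 .$$

As $\Phi(a^*)$ is an integer, it vanishes. This contradiction proves the claim.

**Step 5: Summation.** Fix $T$ and $\mu>0$. Open a window at the first time at which $g_0\ge\mu$. Once it closes, open another at the next such time, and so on. Each of these windows has $\delta^{101}\ge\mu$. By uniform continuity of $e$, only finitely many of them open before $T$.

We now bound each contribution to $\int_0^Tg_0$.

- Times outside the windows contribute at most $\mu T$.
- Uninterrupted windows contribute at most $0$.
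- By (E.4), an interrupted window contributes at most $\delta^{60}$, which is the cube of the increment of $e$ across it. These contributions sum to at most $[e]^3$.
- A last window cut short by $T$ contributes at most $1$, again by (E.4).

Letting $\mu\downarrow0$ completes the proof. ∎

### E.4 Polynomials with an integer zero

**Proposition E.2.** *If $\Phi$ has an integer zero, then the system $\dot y_j=f_j(x)$, $1\le j\le N$, has a confined periodic orbit on which $g>0$.*

*Proof.* Fix a zero $a\in\mathbb Z^d$. Implicit constants may now depend on $a$.

**Step 1: A successful test.** Put $A=\pi/2$ and choose $\xi>0$ small. Start on the diagonal, at

$$\nu_j=\varepsilon a_j,\qquad\omega=A^2-2,\qquad1+\tau=\delta^{101}/4,\qquad(m,p,q,u_j,w_j)=(-A,0,1,0,1).$$

All mean actions lie in $(-1,1)$, so this point corresponds to a score vector $\bar y$. The diagonal is invariant.

Use the time $s=\kappa\delta^7t\in[0,4]$. While the rescaled variables have modulus at most $3$, we have $\chi'=\kappa(1+O(\delta^2))$ at their scores. They therefore solve

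$$m'=p,\qquad p'=-m,\qquad q'=2mpq^2/\delta,\qquad u_j'=a_jpw_j,\qquad w_j'=-a_jpu_j,$$

with each right-hand side multiplied by $1+O(\delta^2)$. Up to errors $O(\delta^2)$, we get

$$m=-A\cos s,\qquad p=A\sin s,\qquad w_j+\mathrm iu_j=\exp\big(\mathrm ia_j(m+A)\big).$$

Moreover, $q$ stays positive and $(\delta/q)'=(p^2)'+O(\delta^2)$. Hence $\delta/q=\delta+p^2+O(\delta^2)$, that is,

$$q=(1+O(\delta))\,\frac{\delta}{\delta+p^2}.$$

So the bound $3$ is never reached.

Since $2Aa_j\in\pi\mathbb Z$, the function $\sin(a_j(m+A))$ vanishes at $m=\pm A$. Thus $u_j=O(p^2+\delta^2)$ and $qu_j=O(\delta)$. Every term of $R$ is now $O(\delta^2)$, and $g=G\ge\delta^{101}/2$ on $[0,4]$ when $\xi$ is small. Finally, $p$ vanishes at $s=0$ and next at $s^*=\pi+O(\delta^2)$, both times with nonzero derivative.

**Step 2: Rewinding.** We use the classical reversibility argument (see [8]). Let $y_*$ be the score of the first copy of $X_p$. Let $y^\circ$ collect the scores of all players $j\ge1$ who are not copies of $X_p$. By (E.1) and the definition of $f_j$, we have, on and off the diagonal,

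$$\dot y^\circ=\chi(y_*)\,\Psi_1(y^\circ),\qquad\dot y_*=\Psi_2(y^\circ)$$

for some $C^2$ maps $\Psi_1,\Psi_2$. The other copies of $X_p$ have the same velocity as the first.

Since $\chi$ is odd, this system is invariant under $(t,y^\circ,y_*)\mapsto(-t,y^\circ,-y_*)$. By uniqueness of solutions, $y^\circ$ is even and $y_*$ is odd about every zero of $y_*$. An orbit on which $y_*$ vanishes at times $0$ and $t^*$ therefore has period $2t^*$.

It follows that the orbit $\Gamma$ of $\bar y$ is periodic. As $G$ is even in $X_p$, we have $g>0$ on all of $\Gamma$.

Take a small section of the hyperplane $\{y_*=0\}$ around $\bar y$. By transversality, every orbit that starts on it has a second zero of $y_*$ near $s^*$. The return map of the section is therefore the identity. For $y$ near $\Gamma$, let $I(y)$ be the squared distance from $\bar y$ to the point at which the orbit of $y$ meets the section. This is a first integral that vanishes exactly on $\Gamma$, and it is $C^2$ by the implicit function theorem. ∎

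### E.5 Proof of Theorem 2

Let $\Phi_k=\Phi(k;\cdot)$ be given by Theorem B.2, and put

$$\mathcal G_k=\mathcal G\big[\Phi_k,\ (k+2+\|\Phi_k\|)^{-1}\big].$$

This sequence is computable, and $d$, $D$ and $N$ do not depend on $k$. The assertion about deterministic policies was checked in Appendix E.2. Given the kernel, choose $k_0\ge1/\bar\varepsilon$, with $\bar\varepsilon$ as in Proposition E.1.

(a) Suppose that $k\ge k_0$ and that the machine does not halt. By (E.2), (E.3) and Proposition E.1,

$$y_0(t)\le y_0(0)+1+[e]+[e]^3-\int_0^t(1+\tau)\,dt'.$$

By Lemma C.1, $[e]\le1$ with probability $1-O(\gamma)$, uniformly in the initialization. On this event, $y_0(t)\le y_0(0)+3$ for all $t$, which gives stochastic stability.

Moreover, $[e]$ is almost surely finite, and the scores of the copies of $\tau$ stay within $[e]$ of their initial values. Hence $\inf_t(1+\tau)>0$. It follows that $y_0\to-\infty$, and so $z_n\to0$ almost surely.

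(b) Suppose that the machine halts, and let $\Gamma$ and $I$ be given by Proposition E.2. Since $F=\zeta^{-2}(g,f)$, we have $\langle\nabla I,F\rangle=0$ for every value of $z$. Choose $\iota,\mu>0$ such that $g\ge\mu$ on $\{I<\iota\}$.

Start players $1,\dots,N$ on $\Gamma$, with any $z_1\in(0,1)$. By Lemma C.1, with probability at least $1-C\gamma$, we have $\operatorname{err}(I)<\iota$ and $\operatorname{err}(y_0)<\infty$. On this event, $I(y_n)<\iota$ and $F_0(y_n)\ge\mu$ for all $n$. Since $\sum_n\gamma_n=\infty$, the score $y_0$ tends to $+\infty$, and $z_n\to1$. ∎
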